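# From Stationary to Piecewise Constant Attacks: A Tower-of-Exponentials Limit on Dynamic Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic residual generators can expose data injection attacks that a static bad data detector misses. The robust design of Pan, Palensky and Mohajerin Esfahani does so for attacks that stay constant after their onset. In this article, we ask how far that restriction can be relaxed. We consider noise-free linear plants of order $n$ with unknown disturbances, and attacks that start at a disruptive value and hold each value for at least $\tau$ samples. For constant attacks, and also for $\tau=1$, the optimal worst-case detection delay is at most $n$ whenever it is finite. For every fixed $\tau\ge2$, we show that the largest finite delay is instead a tower of exponentials of height $\Theta(n)$, and that deciding whether the delay is finite is TOWER-complete. Both statements hold in two settings: (i) six attack channels that switch together, with partial state measurement, and (ii) $n$ channels that switch independently, with full state measurement. The lower bound applies to every causal detector without false alarms. The filter itself can remain small: when $\tau$ exceeds the number of channels, one scalar generator of polynomial degree attains the optimal delay up to an additive polynomial term.

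## 1. Introduction

The control center of a power system acts on measurements that arrive over a communication network. An intruder who alters several of them consistently can pass the static bad data test [12]. The altered data may still contradict the system dynamics, and the operator then needs to know how soon this contradiction becomes visible.

**Literature on dynamic anomaly detection.** Residual generators that are decoupled from states and disturbances go back to parity relations [4]; see [13] for the polynomial formulation. Pan, Palensky and Mohajerin Esfahani [14] use finite optimization programs to make a scalar generator of low degree sensitive to a whole polyhedron of multivariate attacks. They assume that the attack is a single step [14, Assumption 2.4]. They also note that a freely varying attack can cancel a scalar residual [14, Remark 4.5], and leave time-varying attacks for future work. Recent max–min observer design likewise concerns bias injection [5].

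At the opposite extreme, the detectability of freely varying attacks is a classical question of system inversion [15, 17]. Both extremes lead to short delays and to tractable detectability tests. This raises the following question:

> *Do short delays and tractable tests survive if the attacker may revise the injected values, but only once every few samples?*

**Related work.** A rule on switching times turns the linear space of attack signals into a union of subspaces. Such unions appear in the inversion of systems with sparse inputs [16] and in observability under switching or data losses, where decidability is known [1, 9]. Termination of polynomial programs with equality guards is decidable with Ackermannian bounds [10]. Reachability is undecidable when inputs range over an arbitrary finite union of affine subspaces [6]. Here the plant is time invariant, and the only nonconvex constraint is the dwell time. To our knowledge, neither the growth of the delay nor the complexity was known in this setting.

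Three proof ideas are borrowed. The upper bound adapts to linear relations the rank-based pumping of matrix products due to Jacob [8]. The lower bound nests counters as in Stockmeyer's yardstick construction [19]; a close precedent for termination problems is [3]. The scalar filter comes from a standard genericity argument.

**Contributions.** All results concern noise-free plants of order $n$ with $m$ attack channels. Only the initial attack value is required to be disruptive.

1. For $\tau>m$, a scalar generator of degree less than $2n+m\lceil n/(\tau-m)\rceil$ detects every attack with dwell time $\tau$ that is not hidden from all detectors. For $\tau<m$, every scalar generator misses some nonzero attack with that dwell time (Theorem 3.3).
2. For $\tau\ge2$, a finite optimal delay is at most a tower of exponentials (Theorem 3.4). We construct plants with a tower of height $\Omega(n/\tau)$ in both settings of the abstract (Theorem 3.5). For fixed $\tau$, the heights match up to a constant factor.
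3. In the same settings, deciding whether all admissible attacks can be detected is TOWER-complete (Theorem 3.8). Hence no exact extension of the programs of [14] to these attacks can be built and solved in elementary time. This conclusion needs no complexity assumption.

Section 2 states the problem and Section 3 presents the results. The longer proofs are in Appendix I.

**Notation.** The forward shift is $q$, and $z=q^{-1}$. A signal that vanishes at negative times is identified with its power series. For scalar series, $g\perp g'$ means $g_tg'_t=0$ for all $t$. The bracket $[\,\cdot\,]$ around a condition is its indicator. We put $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\operatorname{tow}(j)=\exp_j(1)$.

## 2. Problem Statement

### 2.1. System modeling and residual generators

We use the closed-loop model of [14], on the time axis $\mathbb Z$:

$$
\begin{aligned}
X[k+1]&=A_{cl}X[k]+B_dd[k]+B_ff[k],\\
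Y[k]&=CX[k]+D_ff[k],\qquad f[k]=F_{\rm b}\alpha[k].
\end{aligned}\tag{1}
$$

The state $X[k]\in\mathbb R^n$ and the disturbance $d[k]$ are unknown. The $m$ columns of $F_{\rm b}$ are statically stealthy, that is, $\operatorname{Im}(D_fF_{\rm b})\subseteq\operatorname{Im}(C)$. We call the components of $\alpha$ *channels*. The disruptive values form a nonempty polyhedron $\mathcal A\subset\mathbb R^m$ with $0\notin\mathcal A$.

A scalar residual generator of degree $d_N$ is a polynomial row $N(q)$ of degree at most $d_N$ such that

$$
N(q)\begin{bmatrix}A_{cl}-qI&B_d\\ C&0\end{bmatrix}=0 .
$$

Its *signature* is the polynomial row

$$
P_N(z)=z^{d_N}N(1/z)\begin{bmatrix}B_f\\ D_f\end{bmatrix}F_{\rm b}.
$$

The residual of [14], with any stable denominator of degree $d_N$, first becomes nonzero at the same time as $P_N\alpha$. We therefore work with $P_N\alpha$.

### 2.2. Challenge: piecewise constant attacks

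We place the onset, which the detector does not know, at time $0$.

**Definition 2.1 (Dwell time).** An attack is a signal $\alpha$ with $\alpha[k]=0$ for $k<0$. Its jumps are $\Delta=(1-z)\alpha$. It is

- *synchronous with dwell time $\tau$* if distinct times with $\Delta[k]\ne0$ are at least $\tau$ apart;
- *asynchronous with dwell time $\tau$* if this holds for each channel separately.

Once $\tau$ and one of these classes are fixed, an attack in the class is *admissible* if $\alpha[0]\in\mathcal A$.

The stationary attacks of [14] are the synchronous attacks with $\tau=\infty$.

**Definition 2.2 (Optimal delay).** An attack is *hidden for $K$ samples* if (1) has a solution under this attack with $Y[k]=0$ for all $k<K$. It is *hidden forever* if this holds for every $K$. We write $K^\star$ for the supremum of all $K$ such that some admissible attack is hidden for $K$ samples.

Adding such a solution to an attack-free trajectory leaves the measurements before time $K$ unchanged. Thus no causal detector without false alarms, linear or not, can guarantee an alarm before time $K^\star$. Lemma 3.1 shows that a bank of generators guarantees an alarm by time $K^\star$.

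## 3. Limits of Robust Dynamic Detection

### 3.1. Preliminaries

Put $\delta=1$ if $C$ has full column rank, and $\delta=n$ otherwise. The next two statements are standard facts in the form that we need.

**Lemma 3.1 (Parity characterization).** *There is a matrix $T(z)=\sum_{i=0}^{\delta}T_iz^i$, whose rows are signatures of generators of degree $\delta$, such that an attack is hidden for $K$ samples if and only if $(T\alpha)[k]=0$ for all $k<K$. Equivalently, $(T\Delta)[k]=0$ for all $k<K$.*

*Proof.* Stack $Y[k-\delta],\dots,Y[k]$. Take a basis of the rows $(\pi_0,\dots,\pi_\delta)$ that annihilate the contributions of $X[k-\delta]$ and $d$. Each row gives the generator

$$
N(q)=\Big[\ \sum_{l<i}\pi_iCA_{cl}^{\,i-1-l}q^l\qquad \sum_i\pi_iq^i\ \Big].
$$

Let $T$ collect their signatures. Then $(T\alpha)[k]$ is the result of applying these rows to the stacked measurements. It vanishes exactly when (1) has a zero-output solution on $[k-\delta,k]$. This proves necessity.

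For sufficiency, let $S_i$ be the space of states that can follow $i$ zero outputs in the absence of attacks. Then $S_0=\mathbb R^n$ and
$$S_{i+1}=A_{cl}(S_i\cap\ker C)+\operatorname{Im}B_d .$$
This chain decreases, and $S_\delta=S_{\delta+1}$. Hence every state in $S_\delta$ has an infinite attack-free past with zero output.

We use induction on $K$, starting from the zero solution for $K=0$. Take a zero-output solution on $k<K$ and another on $[K-\delta,K]$. Their states at time $K$ differ by an element of $S_\delta$. Adding the corresponding infinite past to the first solution makes the states agree, and so gives $Y[K]=0$. Finally, multiplication by $1-z$ preserves the time of the first nonzero sample. ∎

**Proposition 3.2 (Regimes with short delay).** *Suppose that $\tau=1$, or $m=1$, or the attacks are synchronous with $\tau>\delta$. Then $K^\star\le n$ or $K^\star=\infty$.*

*Proof.* Let an admissible attack be hidden for $n+1$ samples.

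For $\tau=1$, consider the states from which some inputs $(d,\alpha)$ keep $Y=0$ for $i$ samples. These subspaces decrease with $i$ and stabilize by $i=n$. Therefore the output can be kept at zero forever from $X[1]$.

For $m=1$, the condition $\alpha[0]\neq0$ forces $T_0=\dots=T_\delta=0$ successively. In the last case, $\Delta[1]=\dots=\Delta[\delta]=0$. Thus $T_i\alpha[0]=0$ for all $i$, and the stationary attack with value $\alpha[0]$ is hidden forever. ∎

### 3.2. Diagnosis filter: one residual of moderate degree

We first identify a range in which the scalar architecture of [14] loses almost nothing.

**Theorem 3.3 (Scalar generators).**

*(i) Let $m<\tau<\infty$ and $W=n+m\lceil n/(\tau-m)\rceil$. There is a scalar generator of degree $\delta+W-1$ with the following property. Every attack with dwell time $\tau$, in either class, that is not hidden for $K+1$ samples causes a nonzero residual by time $K+W-1$. In particular, if $K^\star<\infty$, all admissible attacks are detected by time $K^\star+W-1$.*

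*(ii) Let $\tau<m$. Every scalar generator has zero residual under some nonzero synchronous attack with dwell time $\tau$, whose initial value need not lie in $\mathcal A$.*

*Proof.* See Appendix I.1. ∎

If $T$ has full column rank, no nonzero attack is hidden forever. On such plants the property in (i) is therefore impossible for $\tau<m$, at any degree.

### 3.3. Detection delay: upper bound

**Theorem 3.4 (Tower upper bound).** *Let $2\le\tau<\infty$ and $h=m\lceil\delta/\tau\rceil$, and consider either attack class. If an attack is hidden for more than*

$$
\exp_{h+1}\big(2m(\delta+\tau)\big)\tag{2}
$$

*samples, then some attack in the same class, with the same initial value, is hidden forever. In particular, a finite $K^\star$ is at most (2).*

*Proof.* See Appendix I.2. ∎

### 3.4. Detection delay: lower bound

The main result is that the tower in (2) cannot be avoided. We consider two settings.

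- **(S)** The attacks are synchronous and $m=6$.
- **(F)** The attacks are asynchronous, $C=I$ and $m=n$.

Setting (F) satisfies the full column rank assumption on $C$ made in [14].

**Theorem 3.5 (Tower lower bound).** *There is an absolute constant $c$ with the following property. For all integers $\tau\ge2$ and $j\ge1$, each of the settings (S) and (F) contains a plant of order at most $c\tau j$ for which*

$$
\operatorname{tow}(j)\le K^\star<\infty .
$$

*The plant has integer matrices and nilpotent $A_{cl}$, and $\mathcal A=\{\alpha:\alpha_1\ge1\}$. The attack that gives the lower bound stays in $\mathcal A$ at all times $k\ge0$.*

For fixed $\tau$, Theorems 3.4 and 3.5 show that the largest finite delay among plants of order at most $n$ is $\operatorname{tow}(\Theta(n))$ in both settings. In (S), the dependence on the dwell time also matches. For $2\le\tau\le n$, the height is $\Theta(n/\tau)$ up to an additive $O(\log^*n)$, where $\log^*$ is the iterated logarithm.

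The proof passes through an intermediate model, written with a delay variable $\zeta$. A *switched recurrence with lag $\ell$* has an unknown real vector series $\xi$ and finitely many *rules*. Each rule is a finite list of equations

$$
\big(a(\zeta)\xi+\mu(\zeta)\big)_t=0 .
$$

Here the entries of the row $a$, and the series $(1-\zeta^\ell)\mu$, are integer polynomials of degree at most $\ell$. Thus the forcing terms may include constants, $[\ell\text{ divides }t]$ and $[t=0]$. A *run of length $L$* satisfies all equations of at least one rule at each time $0\le t<L$.

**Lemma 3.6 (A slow timer).** *For each $j\ge1$ there is a switched recurrence with lag $\ell=j+2$, three variables and five rules of at most five equations each, which has a run of length $\operatorname{tow}(j)$ but no infinite run.*

*Proof.* The variables are $x,y,s$. Abbreviate $x^-=x_{t-\ell}$, $y^-=y_{t-\ell}$ and $r_t=s_{t-1}+2[\ell\text{ divides }t]$. The rules are:

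| Rule | Condition | $x_t$ | $y_t$ | $s_t$ |
|---|---|---|---|---|
| wait | $r_t=0$ | $x^-$ | $y^-$ | $0$ |
| digit 0 | $r_t=1$ | $x^-$ | $2y^-$ | $0$ |
| digit 1 | $r_t=1$ | $x^-$ | $2y^-+1$ | $0$ |
| count | $r_t=2,\ x^-=y^-$ | $x^-+1$ | $0$ | $1$ |
| reset | $r_t=2$ | $0$ | $0$ | $2$ |

Think of cells $0,\dots,\ell-1$ on a ring. Cell $i$ acts at the times $t\equiv i\pmod\ell$, when it receives $r_t$ and emits $s_t$. Put $\kappa_0=0$ and $\kappa_{i+1}=2^{\kappa_i}$, so that $\kappa_{\ell-1}=\operatorname{tow}(j)$.

Suppose that a run is infinite. Since $s_t\ge0$ and $r_t\le2$, the last cell always emits $0$ and cell $0$ always receives $2$. Call a stream *$\kappa$-bounded* if it contains infinitely many 2's and never has more than $\kappa$ 1's without an intervening 2. The input of cell $0$ is $0$-bounded.

Let a cell have a $\kappa$-bounded input. Its register $y$ stays in $\{0,\dots,2^\kappa-1\}$. Its register $x$ is the number of counts since the last reset, or since the start. A count requires $x^-=y^-$, so at most $2^\kappa$ counts occur without a reset. The cell counts or resets infinitely often, so its output is $2^\kappa$-bounded. By induction the last cell emits a 2, which is a contradiction.

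For the long run, suppose that the input of cell $i$, with zeros omitted, repeats the word $1^{\kappa_i}2$. Call each repetition a round. In round $v=0,\dots,2^{\kappa_i}-1$, the c'ell enters the $\kappa_i$ binary digits of $v$ and then counts. In the next round it enters zeros and resets, after which it starts again. Its output, with zeros omitted, repeats $1^{\kappa_{i+1}}2$. The last cell thus receives $\kappa_{\ell-1}$ 1's before its first 2, and emits only zeros meanwhile. The run has length at least $\operatorname{tow}(j)$. ∎

The next lemma makes the dwell time alone enforce the choice between rules.

**Lemma 3.7 (Embedding in a time-invariant plant).** *Given a switched recurrence with lag $\ell$ and an integer $\tau\ge2$, one can construct in elementary time a plant in either setting, with integer matrices, nilpotent $A_{cl}$ and $\mathcal A=\{\alpha_1\ge1\}$, such that:*

*(i) a run of length $L\ge1$ yields an admissible attack that is hidden for $L$ samples and has $\alpha_1[k]=1$ for all $k\ge0$;*

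*(ii) an admissible attack that is hidden forever yields an infinite run.*

*The order is at most $c'\tau\ell$, where $c'$ depends only on the numbers of variables, rules and equations.*

*Proof.* See Appendix I.3. ∎

*Proof of Theorem 3.5.* Embed the timer. Lemma 3.7(i) gives $K^\star\ge\operatorname{tow}(j)$. If $K^\star=\infty$, Theorem 3.4 gives an admissible attack that is hidden forever. Lemma 3.7(ii) then contradicts Lemma 3.6. ∎

The timer also settles the computational question. The class TOWER consists of the problems decidable in time $\operatorname{tow}(e(s))$, where $s$ is the input size and $e$ is some elementary function. Completeness is defined through elementary reductions, and complete problems have no elementary-time algorithm [18].

**Theorem 3.8 (Complexity).** *Fix an integer $\tau\ge2$. In each of the settings (S) and (F), deciding whether $K^\star<\infty$ for rational data is TOWER-complete. Hardness holds with $\mathcal A=\{\alpha_1\ge1\}$.*

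*Proof.* See Appendix I.4. ∎

In (S) with $\tau\ge7$, Theorems 3.3 and 3.4 show that $K^\star<\infty$ exactly when some scalar generator detects all admissible attacks. The existence of a robust scalar generator is therefore TOWER-complete as well, although a generator of degree $O(n)$ suffices whenever one exists.

### 3.5. Further discussions

*Attacks that remain disruptive.* Theorem 3.5 and the hardness in Theorem 3.8 remain valid if all attack values must lie in $\mathcal A$, by Lemma 3.7(i). We do not claim the upper bounds for that variant.

*Amplitudes and noise.* The lower bound does not require large attacks. Replace $G(z)$ by $G(z/2)$ in Appendix I.3, which gives a plant with rational matrices. This multiplies the jump at time $k$ by $2^{-k}$ and preserves all switching times. The long timer run grows at most linearly, so the attack and its masking disturbance are then bounded by an absolute constant. Eventual detection, however, is a noise-free statement: the revealing residual may be extremely small.

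*Power system models.* The hard plants are constructed examples, and the constant $c$ is large. The frequency control model of [14] has $\delta=1$. Synchronous attacks on it therefore fall under Proposition 3.2. Setting (F) shows that full state measurement alone gives no such protection against independently switching channels.

## 4. Conclusion

We studied the extension of robust dynamic anomaly detection to piecewise constant attacks on noise-free linear plants. A scalar filter of polynomial degree remains adequate when the dwell time exceeds the number of channels. Short delays and tractable tests are lost. In settings (S) and (F), every fixed dwell time of at least two produces worst-case finite delays of $\operatorname{tow}(\Theta(n))$ and a TOWER-complete detectability problem. The growth of the delay for two to five synchronous channels, and the case $\tau=m$ of Theorem 3.3, remain open.

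## Appendix I: Technical Proofs

### I.1. Proof of Theorem 3.3

(i) If $T=0$, there is nothing to prove. Otherwise let $T$ have $r$ rows, and consider
$$\lambda(z)=\sum_{i<W}\lambda_iz^i,\qquad \lambda_i\in\mathbb R^{1\times r}.$$
The row $\lambda T$ is the signature of a generator of degree $\delta+W-1$. We show that almost every $\lambda$ works.

Put $s=\lceil n/(\tau-m)\rceil$, so that $W=n+ms\le\tau s$. Each channel jumps at most $s$ times in any $W$ consecutive samples.

Let $k_0\le K$ be the first time at which $T\Delta$ is nonzero. Apply Lemma 3.1 with $\Delta$ itself as the attack. It gives a trajectory with $Y=0$ before $k_0$, which we continue with $d=0$. Along this trajectory, $T\Delta$ is obtained by applying the parity rows to $Y$. Hence

$$
e=(e_0,\dots,e_{W-1}),\qquad e_i=(T\Delta)[k_0+i],
$$

is a fixed linear function of $X[k_0]$ and of the jumps in this window. It lies in one of finitely many subspaces, indexed by the jump pattern. These subspaces do not depend on $k_0$, and each has dimension at most $n+ms=W$.

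Fix one such subspace $\mathcal E$. Consider the semialgebraic set of pairs $(e,\lambda)$ with

$$
e\in\mathcal E,\quad \|e\|_2=1,\quad e_0\ne0,\qquad
\sum_{i=0}^{t}\lambda_ie_{t-i}=0\quad(0\le t<W).
$$

For fixed $e$, these $W$ equations in $\lambda$ are independent, because equation $t$ is the first to contain $\lambda_t$ and $e_0\neq0$. The set therefore has dimension at most $(W-1)+(rW-W)=rW-1$. Projection does not increase semialgebraic dimension [2, Section 2.8], so the corresponding $\lambda$ form a null set in $\mathbb R^{rW}$.

Choose $\lambda$ outside these finitely many null sets. Then $\lambda T\Delta$, and hence $\lambda T\alpha$, becomes nonzero by time $k_0+W-1$.

(ii) Allow jumps only at $0,\tau,\dots,(s-1)\tau$. The identity $P_N\Delta=0$ consists of at most $(s-1)\tau+d_N+1$ homogeneous equations in $sm$ unknowns. Since $m>\tau$, it has a nonzero solution for large $s$. ∎

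### I.2. Proof of Theorem 3.4

A *letter* is a subset of the channels that are permitted to jump. In the synchronous class we use only the empty and the full subset. A word is *legal* if the occurrences of each channel are at least $\tau$ apart.

Take the last $\delta$ samples of $\Delta$ as a state in $\mathbb R^{m\delta}$. Each letter defines a linear relation between consecutive states: append a jump supported on the letter, require the current sample of $T\Delta$ to vanish, and discard the oldest sample. For a word $p$, let $R_p$ be the composition of these relations. Define

$$
\operatorname{dom}p=\{x:(x,x')\in R_p\text{ for some }x'\},\qquad
\ker p=\{x:(x,0)\in R_p\},
$$

and $\operatorname{rk}p=\dim\operatorname{dom}p-\dim\ker p\ge0$.

Extending $p$ on the right can only shrink its domain and enlarge its kernel. Thus

$$
\operatorname{rk}(pp')\le\operatorname{rk}p,\quad\text{with equality only if }\operatorname{dom}(pp')=\operatorname{dom}p.\tag{3}
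$$

The formula
$$\operatorname{rk}p=\dim R_p-\dim\{x:(x,0)\in R_p\}-\dim\{x':(0,x')\in R_p\}$$
is symmetric in the two states. Hence extension on the left cannot increase the rank either, and the rank is at most the dimension of the space of final states. For a legal word of length at least $\delta$, the final states are supported on a fixed set of at most $h$ coordinates. Its rank is therefore at most $h$.

Put $L_0=\delta+\tau$ and $L_{i+1}=L_i(2^{mL_i}+1)$. Since $2v(2^v+1)\le2^{2v}$ for integers $v\ge3$, we have $2mL_i\le\exp_i(2mL_0)$. The given attack is thus hidden through time $L_{h+1}$. Consider the legal word that records its jumps at times $1,\dots,L_{h+1}$.

We claim that this word has a contiguous factor $pp'p$ with $|p|\ge L_0$ and $\operatorname{rk}(pp'p)=\operatorname{rk}p$. Suppose not. We show by induction that every factor of length $L_i$ has rank at most $h-i$. This holds for $i=0$. A factor of length $L_{i+1}$ splits into $2^{mL_i}+1$ blocks of length $L_i$, two of which are equal. It therefore contains some $pp'p$ with $|p|=L_i$, and its rank is at most $\operatorname{rk}p-1$. For $i=h+1$ we obtain a negative rank, which proves the claim.

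By (3), $\operatorname{dom}(pp'p)=\operatorname{dom}p$. From every state in $\operatorname{dom}p$, one can thus follow $pp'$ and return to $\operatorname{dom}p$. Keep the given attack until the beginning of this factor, and repeat this operation forever. The new schedule is legal because $|p|\ge\tau$. The jump at time $0$ is unchanged, and $T\Delta=0$ at all times. Lemma 3.1 completes the proof. ∎

### I.3. Proof of Lemma 3.7

*Step 1: from rules to complementarity.* Add a real variable $\theta_\rho$ for each rule $\rho$. Require $\sum_\rho\theta_{\rho,t}=1$ at every time, and require $(a\xi+\mu)\perp\theta_\rho$ for every equation of rule $\rho$. Some selector is nonzero at each time, so any solution gives a run. Conversely, a run gives a solution with selectors in $\{0,1\}$.

Include the selectors in $\xi=(\xi_1,\dots,\xi_p)$. Write the equation on their sum as a complementarity condition with the all-ones series $1/(1-\zeta)$. All conditions then have the form

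$$
(a_e\xi+\mu_e)\perp(b_e\xi+\nu_e),\qquad e=1,\dots,E.\tag{4}
$$

For each $e$ and $i$, at least one of the polynomials $a_{ei}$, $b_{ei}$ is zero.

*Step 2: folding into one scalar series.* Put $r_e=2^{p+1}e$ and $M=2^{p+1}(E+1)$. Let $\chi$ be the indicator series of the indices that are not congruent to any of $2^1,\dots,2^p$ modulo $M$. The condition $w\perp\chi$ says exactly that

$$
w=\sum_{i=1}^p\zeta^{2^i}\xi_i(\zeta^M)\tag{5}
$$

for some series $\xi_i$. Define

$$
\begin{aligned}
\Phi&=\sum_{e,i}\zeta^{r_e-2^i}a_{ei}(\zeta^M),&
\phi&=\sum_e\zeta^{r_e}\mu_e(\zeta^M),\\
\Psi&=\sum_{e,i}\zeta^{r_e-2^i}b_{ei}(\zeta^M),&
\psi&=\sum_e\zeta^{r_e}\nu_e(\zeta^M).
\end{aligned}
$$

For $w$ as in (5), the series $\Phi w$ and $\Psi w$ are supported on the residues $r_e-2^i+2^{i'}$, which lie in $(0,M)$. Such a residue determines $e$. When $i\ne i'$, it also determines the ordered pair $(i,i')$.

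At a residue with $i\ne i'$, the series $\Phi w+\phi$ and $\Psi w+\psi$ carry $a_{ei}\xi_{i'}$ and $b_{ei}\xi_{i'}$, respectively. One of these is identically zero. At the residue $r_e$, they carry the two sides of (4). Consequently, (4) is equivalent to

$$
w\perp\chi,\qquad(\Phi w+\phi)\perp(\Psi w+\psi).\tag{6}
$$

If (4) holds only for $t<L$, then (6) holds at all indices below $ML$.

*Step 3: generating the forcing terms.* For two series $u,w$, put

$$
g=\Big(u,\ \ \frac{\zeta}{1-\zeta}u,\ \ w,\ \ \chi u,\ \ \Phi w+\phi u,\ \ \Psi w+\psi u\Big)^{\!\top}.
$$

Consider the conditions

$$
g_1\perp g_2,\qquad g_3\perp g_4,\qquad g_5\perp g_6.\tag{7}
$$

If $u_0\neq0$, the first condition holds exactly when $u_t=0$ for all $t\ge1$. Indeed, at the first $t\ge1$ with $u_t\ne0$, we would have $g_{2,t}=u_0\ne0$. The other two conditions then reduce to (6) for $w/u_0$.

Substitute $u=(1-\zeta^{\ell M})u'$. Then $g=G_0(\zeta)(u',w)^\top$, where $G_0$ is a $6\times2$ matrix of integer polynomials of degree less than $(\ell+1)M$.

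*Step 4: the plant in setting (S).* Put $P=3\tau+3$ and

$$
(o_1,\dots,o_6)=(0,\ 1,\ \tau+1,\ \tau+2,\ 2\tau+2,\ 2\tau+3).
$$

These offsets form three adjacent pairs. Modulo $P$, offsets from different pairs are at least $\tau$ apart. Define

$$
G(z)=\operatorname{diag}(z^{o_1},\dots,z^{o_6})\,G_0(z^P),\qquad Y=zG(z)d+\alpha .\tag{8}
$$

Realize (8) by storing the last $P(\ell+1)M$ samples of $d\in\mathbb R^2$ in the state. Then $A_{cl}$ is nilpotent, $B_f=0$, $D_f=F_{\rm b}=I_6$ and $n=2P(\ell+1)M$. The rows of $G$ are nonzero and occupy different residues modulo $P$. Hence $C$ has full row rank, and every attack is statically stealthy.

To prove (i), extend a run of length $L$ and its selectors by zeros. Take $w$ from (5) and $u=1$, and set

$$
d=-\frac{1}{z(1-z)}\begin{pmatrix}u'(z^P)\\ w(z^P)\end{pmatrix},\qquad \alpha=-zG(z)d .
$$

Then $Y=0$ and $\Delta_i(z)=z^{o_i}g_i(z^P)$. In particular, $\alpha_1[k]=1$ for all $k\ge0$. Conditions (7) hold at the indices below $ML$. Thus, before time $PML$, at most one position of each adjacent pair carries a jump. Freeze the attack from that time on. It is then synchronous with dwell time $\tau$, and is hidden for $PML\ge L$ samples.

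To prove (ii), let an admissible $\alpha$ be hidden forever. Every polynomial row $\pi$ with $\pi G=0$ satisfies $\pi\alpha=0$. Such rows span the left kernel of $G$ over the field $\mathbb R((z))$ of formal Laurent series. Therefore $\Delta=G\omega$ for some $\omega\in\mathbb R((z))^2$.

Define $g_{i,t}=\Delta_i[Pt+o_i]$. By (8), $g=G_0\omega^0$, where $\omega^0$ collects the coefficients of $\omega$ at multiples of $P$. Each $g_i$ vanishes at negative indices. Hence $g$ has the form of Step 3, with $u=g_1$, $w=g_3$ and $u_0=\alpha_1[0]\ge1$. Since $\tau\ge2$, jumps cannot occur at adjacent times, so (7) holds. Steps 1–3 now give an infinite run.

*Step 5: the plant in setting (F).* Let $V$ be the $11\times6$ matrix with rows $(1,v,\dots,v^5)$ for $v=0,\dots,10$. For $x\ne0$, the vector $Vx$ has at most five zero entries. The images of any two nonzero vectors thus share a nonzero position. It follows that $V\alpha$ is asynchronous with dwell time $\tau$ if and only if $\alpha$ is synchronous with dwell time $\tau$.

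Keep the matrices $A_{cl},B_d,C$ of Step 4, and add eleven states
$$Z[k+1]=VC\big(A_{cl}X[k]+B_dd[k]\big),$$
so that $Z=VCX$. Measure and attack the entire state:
$$Y'=(Z,X)+\beta .$$
The new state matrix is nilpotent, and the plant belongs to (F).

For (i), use the trajectory from Step 4 and the attack $\beta=-(Z,X)=(V\alpha,-X)$, frozen from time $PML$ on. It vanishes at negative times because $d$ vanishes before time $-1$. Each coordinate of $X$ is a delayed component of $d$, so its jumps are at least $P$ apart. Thus $\beta$ is asynchronous with dwell time $\tau$, and $\beta_1[k]=\alpha_1[k]=1$ for $k\ge0$.

For (ii), let $\beta=(\beta^Z,\beta^X)$ be admissible and hidden forever, and put $\alpha=C\beta^X$. Along every zero-output solution, $\beta^X=-X$. Hence $\beta^Z=V\alpha$, and $\alpha$ is hidden forever in (8). It is synchronous with dwell time $\tau$, and $\alpha_1[0]=\beta_1[0]\ge1$. Step 4 applies. ∎

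### I.4. Proof of Theorem 3.8

For membership, let $K$ exceed (2) by one, and enumerate the legal schedules of length $K$. For each schedule, the conditions $\Delta[0]\in\mathcal A$ and $(T\Delta)[k]=0$ for $k<K$ form a linear program. By Theorem 3.4, $K^\star=\infty$ exactly when one of these programs is feasible. This procedure runs within a TOWER time bound.

For hardness, take a Turing machine that decides a language in TOWER, and an input to it. The standard reduction to the modified Post correspondence problem [7, Section 8.5] produces pairs of words $(U_0,U_0'),\dots,(U_r,U_r')$ with the following property. The equation

$$
U_0U_{i_1}\cdots U_{i_s}=U'_0U'_{i_1}\cdots U'_{i_s}\tag{9}
$$

is solvable if and only if the machine accepts. In that case a solution lists the successive configurations, so $s$ is polynomial in the running time and the input length. We can therefore compute in elementary time an integer $j$, in unary, such that acceptance implies a solution with $s\le\operatorname{tow}(j)$.

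Encode words injectively as integers $\langle U\rangle$ in some base $b$, using only nonzero digits. Add two variables $\eta,\eta'$ to the timer of Lemma 3.6, and write

$$
\bar\eta_t=\eta_{t-1}+\langle U_0\rangle[t=0],\qquad
\bar\eta'_t=\eta'_{t-1}+\langle U'_0\rangle[t=0].
$$

The new recurrence has two kinds of rules:

- An *ordinary rule* consists of one timer rule and, for one index $i$, the equations $\eta_t=b^{|U_i|}\bar\eta_t+\langle U_i\rangle$ and $\eta'_t=b^{|U'_i|}\bar\eta'_t+\langle U'_i\rangle$.
- The *escape rule* requires only $\bar\eta_t=\bar\eta'_t$ and $\eta_t=\eta'_t=0$.

Once used, the escape rule can be repeated forever. An infinite run must use it, by Lemma 3.6, and its first use yields a solution of (9). Conversely, if the machine accepts, a solution can be entered during the long timer run, after which the run escapes. An infinite run thus exists exactly when the machine accepts.

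By Lemma 3.7 and Theorem 3.4, this is equivalent to $K^\star=\infty$ for the embedded plant, in either setting. The reduction is elementary, and TOWER is closed under complement. ∎
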